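# Exponential convergence is minimax optimal for private and communication-limited $k$-PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang (2019) proved that Matrix Krasulina converges exponentially fast on rank-$k$ data. With free access to the samples this rate is not a statistical limit, because $k$ linearly independent samples already span the answer. We show that it becomes the true limit once each sample may release only a little information.

Under $\varepsilon$-local differential privacy with $\varepsilon\le1$, the number of samples needed to reach subspace error $\alpha$ in $\mathbb R^d$ is
$$\Theta\Big(\frac{d\,b^2}{\lambda^2\varepsilon^2}\Big(\ln\frac k\alpha+\frac{\nu k}{\alpha}\Big)\Big),$$
unless $\alpha$ is doubly exponentially small in $d$. Here $b$ bounds the squared norm of the data, $\lambda$ bounds the $k$-th eigenvalue from below, and $\nu$ measures the distance from rank $k$. A variant of Matrix Krasulina attains this bound with one bit per sample, and no interactive protocol does better.

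Being online is necessary. On rank-$k$ data, the optimal error from $n$ samples is $\Theta(n^{-R})$ with $R$ rounds of interaction, and $e^{-\Theta(n)}$ with unlimited rounds. For larger privacy or bit budgets $B$, the optimal exponent grows like $B^2$ until $B\approx k$, and linearly afterwards.

## 1 Introduction

In $k$-PCA we observe copies of a centered random vector $X\in\mathbb R^d$ and look for a solution of
$$\min_{W\in\mathbb R^{k\times d},\ WW^\top=I_k}\ \mathbb E\|X-W^\top WX\|^2 .$$
The rows of an optimal $W$ span the principal subspace of the covariance matrix. For general data, the squared error in estimating this subspace from $n$ samples cannot decay faster than $1/n$ (Vu and Lei, 2013).

**Online PCA on low-rank data.** The stochastic gradient in the method of Krasulina (1969) is proportional to the residual of the current sample. Tang (2019) used this to prove local exponential convergence when the covariance has rank $k$. Tang also asked how the rate passes from exponential to $1/n$ as the data move away from rank $k$.

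Without constraints on the algorithm, an exponential rate cannot be matched by a lower bound. Storing $k$ linearly independent samples takes no more memory than storing $W$, and it gives zero error. So it is not clear whether the shrinking gradient is ever needed.

**Limited information per sample.** Storing samples is impossible when they belong to users who reveal only a privatized message, or who can send only a few bits. The usual method in this setting is to average noisy copies of $XX^\top$ and take the top eigenvectors. Its error has order $1/n$ even on rank-$k$ data, because the added noise has full rank. The guarantees we know for locally private PCA are all of this order (Wang and Xu, 2020; Chang et al., 2026).

**Minimax lower bounds and interaction.** An online algorithm adapts its questions to the answers it has received. For standard mean estimation problems this does not improve the locally private minimax rate (Duchi and Rogers, 2019). In regular one-parameter models, two stages already give asymptotic efficiency (Steinberger, 2024). Lower bounds in this area usually start from the divergence between nearby data distributions, or from Fisher information. On low-rank data these quantities are infinite.

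### 1.1 Our result: exponential convergence is the minimax rate

We prove three theorems, each with an upper and a lower bound.

- Theorem 1 gives the sample complexity of locally private $k$-PCA, up to absolute constants, along the whole transition from rank-$k$ data to general data. On rank-$k$ data the optimal error is $k\exp(-\Theta(n\varepsilon^2\lambda^2/(db^2)))$.
- Theorem 2 shows that each round of interaction is worth exactly one more power of $1/n$. In particular, a non-interactive protocol gains nothing from low rank.
- Theorem 3 treats users with a larger budget $B$ of privacy or of bits. The optimal exponent is $\frac nd\min\{B^2/k^2,\,B/k\}$, up to a factor $\ln k$ in a narrow range of $B$.

The lower bounds on the exponent come from one idea. In the analysis, we reveal a random hyperplane of the unknown subspace. This leaves one direction undetermined, yet it predicts the distribution of each message so well that the message says very little about that direction.

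## 2 Preliminaries

**Notations.** Let $\Sigma^*=\mathbb E[XX^\top]$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and let $U^*$ be the projector onto its top $k$ eigenvectors. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\mu(q)$ for $\int q\,d\mu$. The letters $c,C$ denote positive absolute constants that may change from line to line. An estimate $W\in\mathbb R^{k\times d}$ has orthonormal rows. We put $P=W^\top W$ and
$$\theta(W)=\|P-U^*\|=\|(I-P)U^*\|=\|W(I-U^*)\| .$$

**Assumptions.** For $\nu\in[0,1]$, let $\mathcal P_\nu$ be the class of centered distributions satisfying
$$\|X\|^2\le b\ \text{ and }\ \|(I-U^*)X\|^2\le\nu b\ \text{ almost surely},\qquad \lambda_k\ge\lambda,\qquad \lambda_{k+1}\le\lambda/20 .$$
Thus $\mathcal P_0$ is the bounded rank-$k$ class of Tang (2019), and $\nu$ is an almost-sure version of that paper's noise-over-signal ratio. We assume throughout that $3\le k\le d/4$ and $b\ge2k\lambda$. The class is empty if $b<k\lambda$.

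**Protocols.** Each of $n$ users holds one independent sample. In each round, any user may publish a finite string. It may depend on her sample, her own coins, the public coins $\omega$, and the messages of earlier rounds. After finitely many rounds, the output $W$ is computed from $\omega$ and the transcript $\Pi$. For fixed $\omega$ and inputs $x_1,\dots,x_n$, we have the standard factorization
$$\mathbb P(\Pi=\pi)=\prod_{i=1}^n q_i(\pi,x_i), \tag{1}$$
where $q_i$ is the probability that user $i$ produces her part of $\pi$.

The protocol is *$\varepsilon$-private* if, for each $\omega$, replacing one input by any point of $\mathbb R^d$ changes the probability of each transcript by a factor of at most $e^\varepsilon$. Then $q_i(\pi,x)\le e^\varepsilon q_i(\pi,x')$ for every transcript, or prefix of a transcript, that can occur. This is the fully interactive local model, in which a user may speak many times.

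In a *$B$-bit* protocol the users speak one after another, each once, and send strings in $\{0,1\}^B$. No privacy is required.

### 2.1 Gradient size in Krasulina's method

Matrix Krasulina moves $W$ along $sr^\top$, where $s=WX$ and $r=(I-P)X$. On $\mathcal P_\nu$,
$$\|s\|\le\sqrt b,\qquad \|r\|\le\sqrt b\,\big(\theta(W)+\sqrt\nu\big). \tag{2}$$
So the gradient shrinks with the error, and the noise that hides it can shrink too.

### 2.2 Estimating a mean from one bit per user

Suppose each of $m$ fresh users holds a matrix $A$. She first replaces it by $A/\max\{1,\|A\|_F\}$. Given her own public standard Gaussian matrix $\Gamma$, she sends $Z\in\{\pm1\}$ with
$$\mathbb E[Z\mid A,\Gamma]=\tanh(\varepsilon/2)\,\|A\|_F\,\operatorname{sign}\langle\Gamma,A\rangle .$$
Both values of $Z$ have probability between $(1-\tanh(\varepsilon/2))/2$ and $(1+\tanh(\varepsilon/2))/2$, so the message is $\varepsilon$-private on every input. Let $\mathrm{Mean}_m(A)$ be the average of $\sqrt{\pi/2}\,\coth(\varepsilon/2)\,Z\Gamma$ over the $m$ users. This is a public-coin form of the sampler of Duchi et al. (2018).

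We use the abbreviations
$$N=\frac{d\,b^2}{\lambda^2\varepsilon^2},\qquad d'=d+\ln\frac R\delta,\qquad N'=\frac{d'\,b^2}{\lambda^2\varepsilon^2}.$$

> **Algorithm 1: Private Matrix Krasulina**
>
> **Input:** $b,\lambda,\nu,\varepsilon$; number of rounds $R$; accuracy $\gamma\le1/40$; failure probability $\delta$.
>
> Set $\beta=6\gamma$ if $\nu=0$, and $\beta=6\gamma+1/10$ otherwise. Set $\rho_j=\beta^j$ and $m=\lceil CN'/\gamma^2\rceil$.
>
> 1. Let $\hat\Sigma$ be the symmetric part of $b\,\mathrm{Mean}_m(XX^\top/b)$. Let the rows of $W^1$ be its top $k$ eigenvectors.
> 2. For $j=1,\dots,R-1$:
>    - Put $a_j=b(\rho_j+\sqrt\nu)$ and $m_j=\lceil m(1+\nu/\rho_j^2)\rceil$.
>    - With $s,r$ computed at $W^j$, put $\hat G=a_j\,\mathrm{Mean}_{m_j}(sr^\top/a_j)$.
>    - Obtain $W^{j+1}$ by orthonormalizing the rows of $W^j+\big(W^j\hat\Sigma (W^j)^\top\big)^{-1}\hat G\,(I-P^j)$, using a pseudoinverse if needed.
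>
> **Output:** $W^R$.

Step 2 is a minibatch Krasulina step with a matrix learning rate. Every user sends one bit, once.

## 3 Main results

**Loss measure.** As in Tang (2019), the loss is
$$\Delta=\operatorname{tr}\big(U^*(I-P)\big)=\tfrac12\|P-U^*\|_F^2\le k\,\theta(W)^2 .$$
A protocol *achieves error $\alpha$* on a class if $\mathbb P(\Delta\le\alpha)\ge2/3$ for every distribution in the class.

**Theorem 1 (Optimal rate, from low rank to full rank).** *Let $\varepsilon\le1$, $\nu\in[0,1]$ and $0<\alpha\le k/1024$.*

*(a) On $\mathcal P_\nu$, Algorithm 1 with $\gamma=1/40$ and $R=\lceil\log_{16}(k/\alpha)\rceil$ has $\Delta\le\alpha$ with probability at least $1-\delta$. The number of users is*
$$n\le CN'\Big(\ln\frac k\alpha+\frac{\nu k}\alpha\Big).$$

*(b) Every $\varepsilon$-private protocol that achieves error $\alpha$ on $\mathcal P_\nu$ has*
$$n\ge cN\Big(\ln\frac k\alpha+\frac{\nu k}\alpha\Big).$$

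For $\delta=1/3$ we have $N'\le CN$ whenever $\alpha\ge k\exp(-e^d)$, so the bounds match. The optimal error falls like $ke^{-\Theta(n/N)}$ until it meets the curve $\nu kN/n$, which it then follows.

**Theorem 2 (One power of $n$ per round).** *Let $\varepsilon\le1$ and $\nu=0$.*

*(a) With $n$ users, $R$ rounds and a suitable $\gamma$, Algorithm 1 satisfies*
$$\Delta\le k\Big(\frac{CRN'}{n}\Big)^{R}$$
*with probability at least $1-\delta$.*

*(b) For every $\varepsilon$-private protocol with $R$ rounds and $n\ge N$ users, there is a distribution in $\mathcal P_0$ on which, with probability at least $3/4$,*
$$\Delta\ge ck\,\frac Nn\Big(\frac{cN}{dkR\,n}\Big)^{R-1}.$$

*(c) Fix $d,k,b,\lambda,\varepsilon$ and let $n\to\infty$. The best achievable error is $\Theta(n^{-R})$ for each fixed $R$. It is $e^{-\Theta(n)}$ when the number of rounds is unrestricted.*

For $R=1$ the bounds match in every parameter. The upper bound for one round holds for all $\nu$ (Proposition 1). Hence the non-interactive sample complexity is $\Theta(Nk/\alpha)$ for $\alpha\le ck$, whatever the value of $\nu$. Part (b) allows a user to speak in every round, so it also applies to private power methods with $R$ passes.

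For larger budgets, let $\mathcal P_{\rm iso}$ consist of the centered rank-$k$ distributions with $\|X\|^2\le b$ and $b/(2k)\le\lambda_k\le\lambda_1\le2b/k$.

**Theorem 3 (Larger budgets).** *Let $0<\alpha\le k/1024$, and let $B$ be an integer with $1\le B\le d/\ln(d\ln(k/\alpha))$. Put*
$$n_B=d\Big(\frac{k^2}{B^2}+\frac kB\Big)\ln\frac k\alpha .$$

*(a) There is a protocol, both $B$-bit and $B$-private, that achieves error $\alpha$ on $\mathcal P_{\rm iso}$ with at most $Cn_B$ users.*

*(b) Every $B$-bit protocol and every $B$-private protocol that achieves error $\alpha$ on $\mathcal P_{\rm iso}$ needs at least $cn_B$ users if $B\le ck/\ln k$ or $B\ge k$. For the remaining $B$ it needs at least $cn_B/\ln k$ users.*

For Gaussian mean estimation, the dependence on $\varepsilon$ changes from quadratic to linear at $\varepsilon\approx1$. Here it changes at $\varepsilon\approx k$. The reason is that the gradient $sr^\top$ has rank one: $B/2$ measurements of each factor give $B^2/4$ measurements of the product.

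**Comparison between Theorem 1 and Tang (2019, Theorem 1).**

1. Tang's exponent is of order $n\lambda_k^2/(b^2+bk\lambda_1)$ at constant confidence. When $k\lambda_1=O(b)$, ours is smaller by the factor $d/\varepsilon^2$, and this factor is unavoidable.
2. We need no warm start, and we allow data of full rank.
3. Algorithm 1 uses minibatches and stores one $d\times d$ matrix. We do not optimize the server's memory.

### 3.1 Related Works

Without information constraints, Zhang and Balzano (2016) proved global exponential convergence on low-rank data for the closely related GROUSE algorithm. Huang et al. (2021) and Pham et al. (2026) give nearly optimal $1/n$ rates for Oja's method on general data.

With a trusted curator, private PCA can adapt its noise to the gradients (Liu et al., 2022; Düngler and Sanyal, 2026), and low-rank subspaces can be recovered very accurately (Singhal and Steinke, 2021; Tsfadia, 2024). Those algorithms look at many raw samples together.

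The closest precedent for our upper bounds is Asi et al. (2022). They shrink the clipping radius to obtain fast rates for centrally private convex optimization under interpolation. Alimisis et al. (2021) shrink a quantization radius in distributed PCA, with machines that hold batches of data. Without noise, our step is a block power step, whose noisy versions were studied by Hardt and Price (2014).

Exponential benefits of interaction in the local model are known for parity-type and large-margin learning problems as the dimension grows (Kasiviswanathan et al., 2011; Dagan and Feldman, 2020). Joseph et al. (2020) separate numbers of rounds through pointer chasing. For estimation, polynomial benefits are known (Acharya et al., 2022; Butucea et al., 2023). To our knowledge, Theorem 2 gives the first classical estimation problem in fixed dimension whose minimax rate improves with every round.

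Our Lemma 3 is a form of the equator sampling theorem of Klartag and Regev (2011), and its proof follows theirs. A quadratic dependence on the number of bits appears in the Fisher information bounds of Barnes et al. (2020). Lower bounds on precision for noiseless regression, under memory constraints, are due to Sharan et al. (2019) and OpenAI (2026).

**Open questions.**

1. Can the factor $\ln k$ in Theorem 3 be removed?
2. For $R\ge2$, the two bounds of Theorem 2 agree in $n$ but not in $d$, $k$ and $R$. Which is right?
3. How does Theorem 1 change if the residual is bounded only in mean square?

## 4 Sketch of analysis

This section states the four propositions behind the theorems. Complete proofs are in the Appendix.

### 4.1 Round-wise convergence

**Proposition 1 (Round-wise subspace improvement).** *Let $\varepsilon\le1$. On $\mathcal P_\nu$, with probability at least $1-\delta$, Algorithm 1 satisfies $\theta(W^1)\le2\gamma$ and $\theta(W^j)\le\rho_j$ for all $j\le R$.*

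While $\theta(W^j)\le\rho_j$, inequality (2) shows that no gradient is clipped. The batch size then makes the privacy noise a small multiple of $\rho_j$.

### 4.2 Revealing a random hyperplane

Let $V\in\mathbb R^{(d-k)\times k}$ be uniformly distributed among matrices with orthonormal columns. Fix an angle $\varphi$, a weight $w\in(0,1]$, and a distribution $\mu_0$ that does not depend on $V$. With $z$ uniform on $S^{k-1}$, the users sample from
$$\mu_V=(1-w)\mu_0+w\,\mathrm{Law}\big(x_V(z)\big),\qquad x_V(z)=\sqrt b\,(z\cos\varphi,\ Vz\sin\varphi). \tag{3}$$
Let $y=(y_1,\dots,y_k)$ be a uniformly random orthonormal basis of $\mathbb R^k$, independent of $(V,\omega,\Pi)$. Define the conditional mutual informations
$$I_j=I\big(Vy_j;\ \Pi\ \big|\ \omega,\ y,\ Vy_1,\dots,Vy_{j-1}\big).$$

**Proposition 2 (Information needed).** *Let $u\le1/64$. Suppose an estimator $\hat V(\omega,\Pi)$ has $\|\hat V-V\|_F^2\le uk$ with probability at least $2/3$. Then $I_j\ge\frac d{16}\ln\frac1u$ for every $j\le k$.*

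**Proposition 3 (Information available).**

*(a) For an $\varepsilon$-private protocol with $\varepsilon\le1$, $I_k\le Cnw^2\varepsilon^2/k^2$.*

*(b) For a $B$-private or $B$-bit protocol with $1\le B\le ck/\ln k$, $I_k\le CnB^2/k^2$.*

An observer who knows $Vy_1,\dots,Vy_{k-1}$ can simulate users whose vector $z$ lies on the equator $y_k^\perp$. The real protocol never sees $y_k$. However its questions adapt to $V$, this equator is therefore uniformly random relative to them. The mean of a bounded function over a random equator typically differs from its mean over the sphere by $O(1/k)$. Each user thus contributes only $O(1/k^2)$ to the divergence between the real and simulated transcripts.

### 4.3 One scale per round

**Proposition 4 (Averaged answers are smooth).** *Let $\tau\in[0,1]$ and $\Gamma=\sqrt{1-\tau}\,\Gamma'+\sqrt\tau\,\Gamma''$, where $\Gamma',\Gamma''$ are independent standard Gaussian $p\times k$ matrices and $k\ge3$. Let $g:S^{k-1}\times\mathbb R^p\to[-a,a]$ be measurable, and put $F(\Gamma)=\mathbb E_z\,g(z,\Gamma z)$. Then*
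$$\mathbb E\big(F-\mathbb E[F\mid\Gamma']\big)^2\le4\tau a^2/k .$$

This is a Gaussian form of the classical smoothing property of Radon transforms. A user's message may depend on arbitrarily fine digits of her sample, but its distribution depends only weakly on the fine digits of the subspace. We write the subspace as a sum of independent perturbations at $R+1$ scales, and show that round $j$ can be simulated from the first $j$ of them.

## Appendix A. Proofs for Proposition 1

**Lemma 1.** *Let $\varepsilon\le1$. Suppose the users hold independent copies of a random matrix $A$ with at most $d$ rows and columns and $\|A\|_F\le1$. With probability at least $1-\delta$,*
$$\|\mathrm{Mean}_m(A)-\mathbb EA\|\le\frac C\varepsilon\sqrt{\frac{d+\ln(1/\delta)}m}.$$

*Proof.* For fixed $A\neq0$ we have $\mathbb E[\operatorname{sign}\langle\Gamma,A\rangle\,\Gamma]=\sqrt{2/\pi}\,A/\|A\|_F$, so each summand $\hat A$ is unbiased. For unit vectors $u,v$,
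$$|u^\top\hat Av|=\sqrt{\pi/2}\,\coth(\varepsilon/2)\,|u^\top\Gamma v| ,$$
which has sub-Gaussian norm at most $C/\varepsilon$. Apply the sub-Gaussian tail bound to the average. Then take a union bound over $1/4$-nets of the two unit spheres, each of size at most $9^d$. ∎

**Lemma 2.** *Let the data distribution lie in $\mathcal P_\nu$. Let $\theta=\theta(W)\le1/4$ and $G=\mathbb E[sr^\top]=W\Sigma^*(I-P)$. Suppose $\|\hat\Sigma-\Sigma^*\|\le\gamma\lambda$ with $\gamma\le1/40$, and $\|\hat G-G\|\le\xi\lambda$. Then the updated matrix $W'$ satisfies*
$$\theta(W')\le(2\lambda_{k+1}/\lambda+4\gamma)\,\theta+2\xi .$$

*Proof.* Put $H=W\Sigma^*W^\top$ and $\hat H=W\hat\Sigma W^\top$. We have $H\succeq\lambda WU^*W^\top\succeq\lambda(1-\theta^2)I$. Hence both $H^{-1}$ and $\hat H^{-1}$ have norm at most $2/\lambda$.

Let $Y=H^{-1}G$ be the noiseless step. Since $HW=W\Sigma^*P$, we have $W+Y=H^{-1}W\Sigma^*$. Therefore
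$$\|(W+Y)(I-U^*)\|\le2\lambda_{k+1}\theta/\lambda\le\theta/10 .$$
It follows that $\|Y(I-U^*)\|\le1.1\,\theta$. Also $\|YU^*\|=\|Y(I-P)U^*\|\le\|Y\|/4$. Together these give $\|Y\|\le2\theta$.

The actual step is $\hat Y=\hat H^{-1}\hat G(I-P)$, and
$$\hat Y-Y=\hat H^{-1}\big[(\hat G-G)(I-P)+(H-\hat H)Y\big].$$
So $\|\hat Y-Y\|\le2\xi+4\gamma\theta$. Finally, $(W+\hat Y)(W+\hat Y)^\top=I+\hat Y\hat Y^\top\succeq I$. Orthonormalization therefore gives $\theta(W')\le\|(W+\hat Y)(I-U^*)\|$, and the triangle inequality finishes the proof. ∎

*Proof of Proposition 1.* We apply Lemma 1 in each round with failure probability $\delta/R$. In round 1 it gives $\|\hat\Sigma-\Sigma^*\|\le\gamma\lambda$. By the Davis–Kahan theorem,
$$\theta(W^1)\le\frac{\gamma}{1-\gamma-1/20}\le2\gamma\le\rho_1 .$$
Now suppose $\theta(W^j)\le\rho_j$, and note that $\rho_j\le\beta\le1/4$. By (2), $\|sr^\top\|_F\le a_j$, so nothing is clipped. The users are fresh, so Lemma 1 applies conditionally on the past. With our choice of $m_j$ it gives $\|\hat G-G\|\le\gamma\lambda\rho_j$. Lemma 2 then yields
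$$\theta(W^{j+1})\le(2\lambda_{k+1}/\lambda+6\gamma)\rho_j\le\rho_{j+1},$$
where we used that $\lambda_{k+1}=0$ when $\nu=0$. ∎

## Appendix B. Proofs for Propositions 2 and 3

We use the following consequence of data processing. For any event $\mathcal A$,
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\ge\mathbb P(\mathcal A)\ln\frac1{\mathbb Q(\mathcal A)}-\ln2 . \tag{4}$$

*Proof of Proposition 2.* Let $\mathcal A=\{\|\hat Vy_j-Vy_j\|^2\le4u\}$. The mean of $\|(\hat V-V)y_j\|^2$ over $y$ is $\|\hat V-V\|_F^2/k$. By Markov's inequality, $\mathbb P(\mathcal A)\ge\frac23\cdot\frac34=\frac12$.

Let $\mathbb Q$ make $Vy_j$ and $\Pi$ independent given $(\omega,y,Vy_1,\dots,Vy_{j-1})$, with the same conditional marginals. Then $I_j=\mathrm{KL}(\mathbb P\|\mathbb Q)$. Under this conditioning, $Vy_j$ is uniform on the unit sphere of a space of dimension $D=d-k-j+1\ge d/2+1$.

A ball of radius $t$ contains at most a fraction $t^{D-1}$ of this sphere. Indeed, that part of the sphere lies on the boundary of the intersection of two balls, and surface area is monotone on convex bodies. Hence $\mathbb Q(\mathcal A)\le(4u)^{d/4}$. By (4),
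$$I_j\ge\frac d8\ln\frac1{4u}-\ln2\ge\frac d{16}\ln\frac1u,$$
because $d\ge12$ and $u\le1/64$. ∎

For a function $f$ on $S^{k-1}$, let $\mathcal Ef(v)$ be its mean over the equator $S^{k-1}\cap v^\perp$. In the next lemma $v$ is uniform on the sphere.

**Lemma 3 (Sampling by equators).** *Let $f\ge0$ be bounded with mean 1.*

*(i) $\mathcal Ef$ has mean 1, and $\operatorname{Var}(\mathcal Ef)\le\operatorname{Var}(f)/(k-1)^2$.*

*(ii) There are absolute constants $c_0,k_0$ with the following property. If $k\ge k_0$ and $f\le e^L$ with $2\le L\le c_0k/\ln k$, then $\operatorname{Var}(\mathcal Ef)\le CL^2/k^2$ and $\mathbb P(\mathcal Ef<1/2)\le k^{-4}$.*

*Proof.* Expand $f=\sum_jf_j$ in spherical harmonics. By the Funk–Hecke formula, $\mathcal Ef_j=e_jf_j$, where $e_0=1$, $e_j=0$ for odd $j$, and
$$|e_j|=\frac{1\cdot3\cdots(j-1)}{(k-1)(k+1)\cdots(k+j-3)}\le\Big(\frac jk\Big)^{j/2}\quad\text{for even }j\ge2 .$$
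These values decrease along the even integers, and $|e_2|=1/(k-1)$. This proves (i).

For (ii) we use that a harmonic $h$ of degree $j$ satisfies $\|h\|_p\le p^{j/2}\|h\|_2$ for $p\ge2$. This follows from Gaussian hypercontractivity for polynomials of degree $j$, because the radial factor has $L^p$ norm at least its $L^2$ norm. By duality,
$$\|f_j\|_2\le q^{j/2}\|f\|_{q/(q-1)}\le q^{j/2}e^{L/q}\qquad(q\ge2).$$
For $2\le j\le L$, take $q=2L/j$ to get $\|f_j\|_2\le(2eL/j)^{j/2}$. Thus
$$\|\mathcal Ef_j\|_p\le(2eLp/k)^{j/2}\qquad(2\le j\le L).$$
The smallest even integer above $L$ is at most $2L$, and $\|f\|_2\le e^{L/2}$. Therefore
$$\Big\|\sum_{j>L}\mathcal Ef_j\Big\|_2\le(2eL/k)^{L/2}.$$
Summing these bounds with $p=2$ gives the variance estimate.

For the tail, replace $L$ by $\max\{L,\ln k\}$ and take $p=5\ln k$. If $c_0$ is small, the terms with $2\le j\le L$ have total $L^p$ norm at most $1/19$. Their sum then exceeds $1/4$ in absolute value with probability at most $(4/19)^p\le k^{-5}$. By Chebyshev's inequality, the sum over $j>L$ does so with probability at most $16(2eL/k)^L$, which is at most $k^{-5}$ for large $k$. ∎

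*Proof of Proposition 3.* Let $\tilde\mu$ be the distribution (3) with $z$ drawn uniformly from the equator $y_k^\perp$. It is determined by $y$ and $Vy_1,\dots,Vy_{k-1}$. Let $\mathbb P_V$ be the law of $\Pi$ given $(V,\omega)$. The variational bound on mutual information gives
$$I_k\le\mathbb E\ln\frac{\mathbb P_V(\Pi)}{\mathbb Q(\Pi)}$$
for any law $\mathbb Q$ that depends only on $(\omega,y,Vy_1,\dots,Vy_{k-1})$.

*Private protocols.* Let $\mathbb Q$ be the law of the transcript when all users sample from $\tilde\mu$. Write $q_i=q_i(\Pi,\cdot)$ and
$$f_i(z)=\frac{(1-w)\mu_0(q_i)+w\,q_i(x_V(z))}{\mu_V(q_i)} . \tag{5}$$
This function has mean 1 on the sphere, and $\mathcal Ef_i(y_k)=\tilde\mu(q_i)/\mu_V(q_i)$. By (1),
$$I_k\le\sum_{i=1}^n\mathbb E\big[-\ln\mathcal Ef_i(y_k)\big].$$
Each $f_i$ is determined by $(V,\omega,\Pi)$, and $y_k$ is independent of this triple. So Lemma 3 applies conditionally on it.

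For (a), privacy gives $f_i\ge e^{-\varepsilon}$ and $|f_i-1|\le w(e^\varepsilon-1)$. We use the inequality $-\ln t\le(1-t)+(1-t)^2/t$. The linear term has mean zero, so
$$\mathbb E[-\ln\mathcal Ef_i]\le e^\varepsilon\,\frac{w^2(e^\varepsilon-1)^2}{(k-1)^2}\le\frac{Cw^2\varepsilon^2}{k^2}.$$

For (b), the hypothesis forces $k$ to be large when $c$ is small. A random variable $T\ge e^{-L'}$ with mean 1 satisfies
$$\mathbb E[-\ln T]=\mathbb E[T-1-\ln T]\le2\operatorname{Var}(T)+L'\,\mathbb P(T<1/2). \tag{6}$$
For a $B$-private protocol, $e^{-B}\le f_i\le e^B$. Lemma 3(ii) and (6) bound each term by $CB^2/k^2$.

*$B$-bit protocols.* Fix a user and the messages sent before hers. Let $q_\zeta(x)$ be the probability that she sends $\zeta$ on input $x$, and put
$$\tilde q_\zeta=(1-k^{-2})q_\zeta+k^{-2}2^{-B}.$$
Let $\mathbb Q$ be the law of the transcript when all users sample from $\tilde\mu$ and use these smoothed rules. Define $f_\zeta$ by (5) with $\tilde q_\zeta$ in place of $q_i$, and put $p_\zeta=\mu_V(q_\zeta)$. The user's contribution to the bound on $I_k$ is the expectation of
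$$\sum_\zeta p_\zeta\Big(\ln\frac{p_\zeta}{\mu_V(\tilde q_\zeta)}+\mathbb E_{y_k}\big[-\ln\mathcal Ef_\zeta(y_k)\big]\Big).$$
The first logarithm is at most $2k^{-2}$. Moreover, $k^{-2}2^{-B}\le f_\zeta\le e^{L_\zeta}$, where
$$L_\zeta=2+\min\{\ln(1/p_\zeta),\ B+2\ln k\}\le c_0k/\ln k .$$
By Lemma 3(ii) and (6), the second term is at most $CL_\zeta^2/k^2$.

There are only $2^B$ messages, so those with $\ln(1/p_\zeta)>B+t$ have total probability at most $e^{-t}$. Hence $\sum_\zeta p_\zeta L_\zeta^2\le CB^2$. Summing over the users completes the proof. ∎

## Appendix C. Proof of Proposition 4

Expand $g(z,\cdot)=\sum_\kappa c_\kappa(z)h_\kappa$ in orthonormal Hermite polynomials on $\mathbb R^p$. Put $A_l=\sum_{|\kappa|=l}\mathbb E_z\,c_\kappa(z)^2$, so that $\sum_lA_l\le a^2$.

For unit vectors $z,z'$, the variable $h_\kappa(\Gamma z)$ lies in the Wiener chaos of degree $|\kappa|$, and
$$\mathbb E\big[h_\kappa(\Gamma z)\,h_{\kappa'}(\Gamma z')\big]=\mathbf 1_{\kappa=\kappa'}\langle z,z'\rangle^{|\kappa|}.$$
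So the component $F_l$ of $F$ in degree $l$ satisfies
$$\|F_l\|_2^2=\sum_{|\kappa|=l}\mathbb E_{z,z'}\big[c_\kappa(z)c_\kappa(z')\langle z,z'\rangle^l\big].$$

For $l=1$, each summand equals $\|\mathbb E_z[c_\kappa(z)z]\|^2$. Bessel's inequality gives $\|F_1\|_2^2\le A_1/k$.

For $l\ge2$, use $|c_\kappa(z)c_\kappa(z')|\le(c_\kappa(z)^2+c_\kappa(z')^2)/2$. This gives $\|F_l\|_2^2\le M_lA_l$, where $M_l=\mathbb E|z_1|^l$. These moments satisfy $M_3\le M_2=1/k$ and
$$\frac{M_{l+2}}{M_l}=\frac{l+1}{l+k}\le\frac{l+1}{l+3},$$
where we used $k\ge3$. Hence $(l+1)M_l\le4/k$ for all $l\ge2$.

We conclude that
$$\mathbb E\big(F-\mathbb E[F\mid\Gamma']\big)^2=\sum_l\big(1-(1-\tau)^l\big)\|F_l\|_2^2\le\tau\sum_ll\,\|F_l\|_2^2\le\frac{4\tau a^2}k .\qquad∎$$

## Appendix D. Proof of Theorem 1

**Part (a).** We have $\beta\le1/4$, so Proposition 1 gives $\Delta\le k16^{-R}\le\alpha$. If $\nu>0$, then $\rho_j=4^{-j}$. In all cases the number of users is at most $CN'(R+\nu16^R)$, and $16^R\le16k/\alpha$.

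**Part (b).** We use two instances of (3). In both, the principal subspace has the form
$$\{(z\cos\psi,\ Vz\sin\psi):z\in\mathbb R^k\}$$
for a known angle $\psi$. Let $U_V$ be its projector. Comparing off-diagonal blocks gives
$$\|U_V-U_{V'}\|_F^2\ge\tfrac12\sin^2(2\psi)\,\|V-V'\|_F^2 .$$
Let $\hat V$ minimize $\|U_{\hat V}-P\|_F$. Then $\|U_{\hat V}-U_V\|_F^2\le8\Delta$. So a protocol that achieves error $\alpha$ satisfies the hypothesis of Proposition 2 with
$$u=\frac{16\alpha}{k\sin^2(2\psi)},$$
provided $u\le1/64$. Propositions 2 and 3(a) then give
$$n\ge\frac{c\,dk^2}{w^2\varepsilon^2}\,\ln\frac1u . \tag{7}$$

*The logarithmic term.* Let $\mu_0$ be the point mass at $0$, let $w=k\lambda/b$, and let $\varphi=\psi=\pi/4$. Then $\mu_V\in\mathcal P_0\subseteq\mathcal P_\nu$ and $u=16\alpha/k\le1/64$. Inequality (7) gives $n\ge cN\ln(k/\alpha)$.

*The polynomial term.* We may assume that $\nu k/\alpha$ exceeds a large constant, since otherwise the logarithmic term dominates. Choose $\varphi\in(0,\pi/4)$ with $\sin^2\varphi=\nu/20$, and let $t\in(0,1]$. Let $X$ equal

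- $\sqrt b\,(z,0)$ with probability $k\lambda/b$,
- $x_V(z)$ with probability $w=tk\lambda/b$,
- $0$ otherwise.

This is possible because $b\ge2k\lambda$, and it has the form (3).

On its range, the covariance consists of $k$ copies of the $2\times2$ matrix $\lambda(v_0v_0^\top+t\,v_\varphi v_\varphi^\top)$, where $v_\varphi=(\cos\varphi,\sin\varphi)$. The larger eigenvalue of this matrix is at least $\lambda$. The smaller is at most $\lambda t\sin^2\varphi\le\lambda/20$. The top eigenvector is $v_\psi$ with $0\le\psi\le\varphi$, so all residuals have squared norm at most $b\sin^2\varphi$. Hence $\mu_V\in\mathcal P_\nu$. Furthermore,
$$\sin^2(2\psi)=\frac{t^2\sin^2(2\varphi)}{1+2t\cos2\varphi+t^2}\ge\frac{t^2\nu}{24}.$$
Take $t^2=C\alpha/(k\nu)\le1$, with $C$ large enough that $u\le1/64$. Then (7) gives $n\ge cN/t^2\ge cN\nu k/\alpha$. ∎

## Appendix E. Proof of Theorem 2

**Part (a).** If $n<CRN'$, the bound exceeds $k$ and there is nothing to prove. Otherwise choose $\gamma\le1/40$, with $\gamma^2$ of order $RN'/n$, so that $m\le n/R$. Proposition 1 gives $\Delta\le k(6\gamma)^{2R}$.

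**Part (b).** *The prior.* Put $p=d-k$ and $w=2k\lambda/b\le1$. For $\Theta\in\mathbb R^{p\times k}$, let $\mu_\Theta$ be the law of a vector that equals $\sqrt{b/2}\,(z,\Theta z)$ with probability $w$, and $0$ otherwise. If $\|\Theta\|\le1$, then $\mu_\Theta\in\mathcal P_0$.

Let $U_\Theta$ be the projector onto the graph of $\Theta$. For $\|\Theta\|,\|\Theta'\|\le1$,
$$\|U_\Theta-U_{\Theta'}\|_F^2=2\big\|(I+\Theta'\Theta'^\top)^{-1/2}(\Theta-\Theta')(I+\Theta^\top\Theta)^{-1/2}\big\|_F^2\ge\tfrac12\|\Theta-\Theta'\|_F^2 .$$
As in Appendix D, the output therefore yields an estimator with $\|\hat\Theta-\Theta\|_F^2\le16\Delta$ whenever $\|\Theta\|\le1$.

For a small constant $c_1$, set
$$\tau_1=\dots=\tau_{R-1}=\frac{c_1N}{dkRn},\qquad\tau_R=\frac{c_1N}n,\qquad v_0=\frac1{16d},\qquad v_j=\tau_jv_{j-1}.$$
Let $\Theta=\Gamma_1+\dots+\Gamma_{R+1}$. The summands are independent matrices with i.i.d. centered Gaussian entries, scaled so that the entries of $\Gamma_{j+1}+\dots+\Gamma_{R+1}$ have variance $v_j$. The Gaussian norm bound gives $\mathbb P(\|\Theta\|>1)\le e^{-3d}$. Define the averaged data distributions
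$$\mu^{(j)}=\mathbb E[\mu_\Theta\mid\Gamma_1,\dots,\Gamma_j].$$

*One message.* Fix $\omega$, a round $j$, the transcript of the earlier rounds, and a user. Let $\kappa(x)$ be her factor in (1) for those earlier rounds. Let $\kappa_\zeta(x)$ be her factor after she also sends $\zeta$ in round $j$. When all inputs are drawn from $\mu$, the messages of round $j$ are conditionally independent, and hers has law
$$K_\mu(\zeta)=\frac{\mu(\kappa_\zeta)}{\mu(\kappa)}=a_\zeta\,\frac{\mu(q_\zeta)}{\mu(q)},\qquad a_\zeta=\frac{\kappa_\zeta(0)}{\kappa(0)},\quad q_\zeta=\frac{\kappa_\zeta}{\kappa_\zeta(0)},\quad q=\frac{\kappa}{\kappa(0)} .$$
Here $\zeta$ ranges over the messages that can occur. The $a_\zeta$ sum to 1, and $q,q_\zeta$ take values in $[e^{-\varepsilon},e^\varepsilon]$. Bounding KL by the $\chi^2$ divergence, we get for any $\mu,\mu'$
$$\mathrm{KL}(K_\mu\|K_{\mu'})\le C\sum_\zeta a_\zeta\Big[\big(\mu(q_\zeta)-\mu'(q_\zeta)\big)^2+\big(\mu(q)-\mu'(q)\big)^2\Big]. \tag{8}$$

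*Hybrid experiments.* Let $\mathbb Q_h$ be the joint law of $(\Gamma_1,\dots,\Gamma_{R+1},\omega,\Pi)$ when round $j$ uses the kernels $K_{\mu^{(j)}}$ for $j\le h$ and $K_{\mu_\Theta}$ for $j>h$. The real experiment is $\mathbb Q_0$.

Fix $j\le R$. Under $\mathbb Q_{R-1}$, the matrices $\Gamma_j,\dots,\Gamma_{R+1}$ are jointly independent of $\omega$, of $\Gamma_1,\dots,\Gamma_{j-1}$, and of the rounds before $j$. Condition on all of the latter. Then $\mu_\Theta(q)-1$ is a function $F$ as in Proposition 4, with
$$\Gamma=(\Gamma_j+\dots+\Gamma_{R+1})/\sqrt{v_{j-1}},\qquad\tau=\tau_j,\qquad a=w(e^\varepsilon-1).$$
Its conditional mean given $\Gamma_j$ is $\mu^{(j)}(q)-1$. The same holds for each $q_\zeta$.

So for the pair $\mu_\Theta,\mu^{(j)}$, in either order, the right side of (8) has expectation at most $Cw^2\varepsilon^2\tau_j/k$. Since $w^2\varepsilon^2=4dk^2/N$, this is at most $Cdk\tau_j/N$. The chain rule over rounds and users now gives, for small $c_1$,
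$$\mathrm{KL}(\mathbb Q_{R-1}\|\mathbb Q_0)\le Cc_1\le\frac1{50},\qquad\mathrm{KL}(\mathbb Q_{R-1}\|\mathbb Q_R)\le Cc_1dk\le\frac{pk}{20}.$$

*Conclusion.* Let $\mathcal A=\{\|\hat\Theta-\Theta\|_F^2\le e^{-3}pk\,v_R\}$. Under $\mathbb Q_R$, the matrix $\Gamma_{R+1}$ is independent of $(\hat\Theta,\Gamma_1,\dots,\Gamma_R)$. Multiplying its largest density by the volume of a ball gives $\mathbb Q_R(\mathcal A)\le e^{-pk}$.

Since $pk\ge27$, inequality (4) gives $\mathbb Q_{R-1}(\mathcal A)\le1/10$. Pinsker's inequality then gives $\mathbb Q_0(\mathcal A)\le1/5$. So with probability at least $3/4$ we have both $\|\Theta\|\le1$ and
$$\Delta\ge e^{-3}pk\,v_R/16\ge ck\,\tau_1\cdots\tau_R .$$
By averaging, the same probability bound holds for some fixed $\Theta$ with $\|\Theta\|\le1$.

**Part (c).** The rate $n^{-R}$ follows from (a) and (b). Theorem 1(b) shows that the error is at least $e^{-O(n)}$ for any number of rounds. For the matching upper bound we must remove the term $\ln R$ from $d'$. We do so by backtracking, as in Feige et al. (1994). In this part, constants may depend on the fixed parameters.

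Keep a stack of estimates, initially empty. An estimate $W$ at height $l\ge1$ is *usable* if $\theta(W)\le4^{-l}$, and *accurate* if $\theta(W)\le4^{-l}\sqrt{\lambda/(2b)}$. Each of the following two operations uses $O(1)$ fresh users and succeeds with probability at least $0.99$.

- *Test.* Pass an accurate estimate and fail an unusable one. To do this, estimate $\mathbb P(\|r\|^2>\lambda16^{-l}/2)$ by randomized response. For an accurate estimate this probability is zero, by (2). For an unusable one it is at least $\lambda/(2b)$, because $\mathbb E\|r\|^2\ge\lambda\theta^2$ and $\|r\|^2\le b\theta^2$.
- *Refine.* From a usable estimate at height $l$, produce an estimate that is accurate for height $l+1$. To do this, apply Lemmas 1 and 2 with a fresh $\hat\Sigma$, radius $4^{-l}$, and $\gamma=\frac1{40}\sqrt{\lambda/(2b)}$. If the stack is empty, use step 1 of Algorithm 1.

At each step, test the top of the stack, counting the empty stack as a pass. On a pass, push a refinement. On a failure, pop.

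Let $\Phi$ be the height of the stack minus three times the number of inaccurate entries. Pushing an accurate entry adds 1 to $\Phi$, and popping an inaccurate one adds 2. No step subtracts more than 2. Whether the top is accurate, usable but inaccurate, or unusable, $\Phi$ increases with conditional probability at least $0.98$. By Azuma's inequality, after $T=\Theta(n)$ steps we have $\Phi\ge T/2$ with probability $1-e^{-\Omega(n)}$.

On this event the height $h$ is at least $T/2$, and fewer than $h/3$ entries are inaccurate. So more than half of the entries lie within $\rho=4^{-h/10}$ of $U^*$, in operator norm between projectors. Output any entry that has more than half of the entries within distance $2\rho$ of it. It satisfies $\theta\le3\rho=e^{-\Omega(n)}$. ∎

## Appendix F. Proof of Theorem 3

**Part (a).** Put $\lambda=b/(2k)$. For $B=1$, use Theorem 1(a) with $\varepsilon=1$. For $B\ge2$, let $\ell=\lfloor B/2\rfloor$. Run Algorithm 1 with $\nu=0$, $\gamma=1/40$, $\delta=1/3$ and $R=\lceil\log_{16}(k/\alpha)\rceil$, but with a different mean estimator.

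Every matrix to be averaged has the form $xy^\top$. In round 1, $x=y=X/\sqrt b$. In later rounds, $x=s/\sqrt b$ and $y=r/(\sqrt b\,\rho_j)$. In round 1, and later while $\theta(W^j)\le\rho_j$, we have
$$\|x\|,\|y\|\le1,\qquad\|\mathbb Exx^\top\|,\ \|\mathbb Eyy^\top\|\le2/k .$$
The proof of Proposition 1 goes through if in each round we estimate $\mathbb Exy^\top$ to within $\gamma\lambda/b=1/(80k)$, with failure probability at most $\delta/R$.

Each user applies the mechanism of Section 2.2, with privacy parameter 1, independently $\ell$ times to $x$ and $\ell$ times to $y$. This takes $2\ell\le B$ bits and is $B$-private. Averaging gives $\hat x=x+e$ and $\hat y=y+e'$. Given the data, $e$ and $e'$ are independent and centered, with sub-Gaussian norm at most $C/\sqrt\ell$ in every direction. The server averages
$$\hat x\hat y^\top=xy^\top+xe'^\top+ey^\top+ee'^\top$$
over $m$ users. We bound the three kinds of terms.

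- Apply the matrix Bernstein inequality to the stacked vector $(x,y)$. Its squared norm is at most 2, and its second moment matrix has norm at most $4/k$. If $m\ge Ck\ln(dR)$, the empirical second moment is within $1/(160k)$ of the true one. This controls the average of $xy^\top$. It also bounds the empirical second moments of $x$ and $y$ by $3/k$.
- Condition on such data. The net argument of Lemma 1 bounds the averages of $xe'^\top$ and $ey^\top$ by $C\sqrt{d'/(k\ell m)}$.
- For unit vectors $u,v$, the variable $u^\top ee'^\top v$ is centered with sub-exponential norm at most $C/\ell$. Bernstein's inequality and the same nets bound the average of $ee'^\top$ by $\frac C\ell\big(\sqrt{d'/m}+d'/m\big)$.

So it suffices to take
$$m=C\Big(d'\Big(\frac{k^2}{\ell^2}+\frac k\ell\Big)+k\ln(dR)\Big).$$
The upper limit on $B$ gives $d'\le Cd$ and $k\ln(dR)\le Cdk/B$. The total number of users is $Rm\le Cn_B$.

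**Part (b).** Use (3) with $w=1$ and $\varphi=\pi/4$. All nonzero eigenvalues equal $b/k$, so $\mu_V\in\mathcal P_{\rm iso}$. As in Appendix D, Proposition 2 gives $I_j\ge cd\ln(k/\alpha)$ for every $j$.

If $B\le ck/\ln k$, Proposition 3(b) yields $n\ge c\,(dk^2/B^2)\ln(k/\alpha)\ge cn_B$.

For every $B$, the chain rule gives
$$\sum_{j=1}^kI_j=I(V;\Pi\mid\omega)\le nB .$$
For a $B$-bit protocol, the inequality follows from the length of $\Pi$. For a $B$-private protocol, it holds because every transcript is at most $e^{nB}$ times more likely under $\mu_V$ than on the all-zero input. Hence $n\ge c\,(dk/B)\ln(k/\alpha)$. This is at least $cn_B$ when $B\ge k$, and at least $cn_B/\ln k$ when $ck/\ln k<B<k$. ∎
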